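# Competitive Recommendation from Noisy Ratings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many noisy ratings are needed to give most users a nearly best product, assuming only that the $m\times n$ utility matrix has rank $k$. For fixed accuracy the answer is $k(m+n)+k^{3/2}\sqrt{mn}$, or $mn$ if this is smaller, up to logarithmic factors. Recommending can therefore cost $\sqrt k$ times more than reconstructing the matrix in mean square. The bound is attained in polynomial time by sampling a few rows and columns, with no gap, incoherence or conditioning assumption, and no adaptive algorithm does better. In contrast, sampling entries uniformly at random requires $k^{2-o(1)}$ ratings per user.

## 1. INTRODUCTION

Let $A$ be an $m\times n$ matrix whose entry $A_{ij}\in[0,1]$ is the utility of product $j$ to user $i$. We learn about $A$ by asking users for ratings, which reveal entries up to random noise. We want to give almost every user a product whose utility is within $\delta$ of that user's best. The usual reason to expect this to be cheap is that tastes depend on few factors, so that $A$ has small rank $k$.

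Drineas, Kerenidis and Raghavan [8] proposed measuring such a system both by the utility it delivers and by the information it consumes. In their schemes a small committee rates every product, and everybody else fills in a short questionnaire. They wanted to dispense with the spectral gap and the dense random sampling of Azar *et al.* [4]. Their argument passes through reconstruction in the Frobenius norm, and they close by suggesting that recommendation may be possible without reconstruction.

This leaves three questions. How much information does recommendation require? Is it less than reconstruction requires? Are rows and columns the right things to sample? We answer all three for noisy ratings.

### 1.1 Prior theoretical work

For users who fall into types, Awerbuch *et al.* [3] and Alon *et al.* [2] gave algorithms that need no committee. With noisy ratings and $k$ exact types, Lee *et al.* [16] showed that $\tilde O(k(m+n)/\delta^2)$ ratings suffice. Their bound for general matrices of rank $k$ is exponential in $k$.

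The quantity $k(m+n)$ is essentially the number of parameters, and it also governs reconstruction in mean square. Koltchinskii, Lounici and Tsybakov [13] obtain $\|A-\hat A\|_F^2\le\delta^2mn$ from $\tilde O(k(m+n)/\delta^2)$ random ratings. Such an estimate may still miss every user's best product.

Entrywise guarantees have needed further assumptions. Jedra *et al.* [12] find near-optimal recommendations from $\tilde O((m+n)/\delta^2)$ ratings when the rank, incoherence and condition number are constant. Their entrywise spectral estimator uses about $k^3$ ratings per user, times powers of the other two parameters. Shah *et al.* [18] estimate a matrix from noisy rows and columns when well-conditioned ones are given in advance. Stojanovic, Jedra and Proutiere [20] choose the rows and columns adaptively and, as we will, sample their intersection more heavily. Their bound depends on the spikiness and the condition number, and they leave open whether the latter can be avoided. We know of no earlier lower bound for this problem that is superlinear in $k$.

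### 1.2 Our main results

Suppose that a $1-\eta$ fraction of the users must be served. We prove (Theorem 3) that the optimal number of ratings is $\Psi/\delta^2$ up to logarithmic factors, where

$$\Psi=\min\Big\{mn,\ \ km+\frac{kn}{\eta}+k^{3/2}\sqrt{mn}\Big\}.\tag{1}$$

No relation among $m$, $n$ and $k$ is assumed.

The algorithm (Section 4) uses a committee of $\tilde O(k/\eta)$ users and a questionnaire of $\tilde O(k)$ products. It tolerates some arbitrary users, and an essentially optimal amount of deviation from rank $k$. The lower bound (Section 5) holds for every adaptive choice of entries. Thus the sampling style of [8] is optimal.

The algorithm also estimates *every* utility of the users it serves. In the worst case, then, recommending costs as much as entrywise reconstruction of these rows. When $m=n\ge k^{3/2}$, it costs about $\sqrt k$ times more than mean-square reconstruction.

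The algorithm asks for repeated ratings of the same entry. In Section 6 we show that for large incoherent matrices, a single rating of each entry in $\tilde O(k^{3/2}/\delta^2)$ random rows and columns is enough. On the same class, uniformly random entries require $k^{2-o(1)}$ ratings per user.

The exponent $3/2$ has a simple explanation. Suppose each user has a random $k$-dimensional vector, which equals the vector of that user's favorite product. Then $c$ ratings determine each coordinate with signal-to-noise ratio about $c/k^2$, so learning a vector takes $k^2$ ratings. However, matching a user with a product only requires detecting a correlation between two poor estimates, summed over $k$ coordinates. This becomes possible when $k(c/k^2)^2$ exceeds 1.

## 2. PRELIMINARIES

### 2.1 Competitive recommendations

A *rating* of the entry $(i,j)$ is $A_{ij}$ plus a noise $X$ satisfying $E\,e^{\lambda X}\le e^{\lambda^2/2}$ for all real $\lambda$. The law of $X$ may depend on the entry. Distinct ratings are independent. Standard Gaussian noise and like/dislike ratings with mean $A_{ij}$ are both covered. An algorithm with *budget* $Q$ adaptively requests at most $Q$ ratings and then recommends one product to each user.

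**DEFINITION 1.** *Product $j$ is* good *for user $i$ if $A_{ij}\ge\max_{j'}A_{ij'}-\delta$. An algorithm is* $f$-competitive for utility *on a class of matrices if, for every matrix in the class and every admissible noise, the expected fraction of users who receive a good product is at least $f$.*

This is the notion of [8] for lists of length one. We bound the entries, whereas [8] normalizes the rows. Throughout, $n,k\ge2$ and $0<\delta,\eta\le1/8$. The notation $\tilde O$ hides powers of $\ln(mn/\delta\eta)$.

**DEFINITION 2.** *A matrix $A\in[0,1]^{m\times n}$ is* $(k,\zeta,\xi)$-structured *if, outside at most $\xi m$* exceptional *rows, it is entrywise within $\zeta$ of a matrix of rank at most $k$.*

### 2.2 Standard estimates

We write $|x|$ for the Euclidean norm, $\|M\|$ for the spectral norm, and $A_{T,S}$ for the submatrix with rows $T$ and columns $S$. Facts F1 and F2 are in [22], F3 is in [7], and F4 is in [14].

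**F1.** Let $\alpha$ have independent coordinates, each an average of $p$ noises. For fixed $x$, we have $|\langle x,\alpha\rangle|\le|x|\sqrt{2L/p}$ except with probability $2e^{-L}$. If a $K\times K$ matrix $Z$ satisfies $E\,e^{\lambda x^TZy}\le e^{\lambda^2/2p}$ for all unit $x,y$ and all $\lambda$, then $\|Z\|\le\sqrt{8(5K+L)/p}$ except with probability $e^{-L}$. (Use $1/4$-nets.)

**F2.** Let $z,z'$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $d\ge\Lambda\ge1$. Except with probability $e^{-5\Lambda}$, both $|\langle z,z'\rangle|$ and $\big||z|^2-d\big|$ are at most $C_2\sqrt{d\Lambda}$, where $C_2$ is an absolute constant.

**F3.** For $t\le d/16$, all $t$ singular values of a $t\times d$ standard Gaussian matrix lie in $[\sqrt d/2,\,2\sqrt d]$, except with probability $2e^{-d/32}$.

**F4.** Run an algorithm on fixed matrices $A$ and $A'$ with standard Gaussian noise. The Kullback–Leibler divergence between the two transcripts is $\frac12\sum_{ij}E(N_{ij})(A_{ij}-A'_{ij})^2$, where $N_{ij}$ counts the ratings of $(i,j)$ in the run on $A$. Their total variation distance is at most the square root of half the divergence.

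## 3. A REDUCTION TO VOLUME

Fix $\tau>0$. For a matrix $W$, define

$$\phi(W)=W^T(WW^T+\tau^2I)^{-1},\qquad \mathrm{vol}(W)=\det(I+WW^T/\tau^2).$$

Note that $\|\phi(W)\|\le1/(2\tau)$. The empty matrix has volume 1.

Let $T$ be a list of users and $S$ a list of products. For an entry $(i,j)$, put $W=A_{T,S}$, $u=A_{i,S}^T$ and $v=A_{T,j}$. We will predict $A_{ij}$ by a noisy version of $u^T\phi(W)v$. Its accuracy depends on three quantities:

$$e=A_{ij}-u^T\phi(W)v,\qquad \ell_u=u^T(W^TW+\tau^2I)^{-1}u,\qquad \ell_v=v^T(WW^T+\tau^2I)^{-1}v.$$

The first is the bias, and the other two measure sensitivity to noise. A single number controls all three.

**DEFINITION 3.** *The* gain *of $(i,j)$ is the factor by which $\mathrm{vol}(A_{T,S})$ grows when $i$ is appended to $T$ and $j$ to $S$.*

**LEMMA 1.** *The gain equals $(1+\ell_u)(1+\ell_v)+e^2/\tau^2$.*

**Proof:** By scaling we may take $\tau=1$. Let

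$$M=\begin{pmatrix}I&W\\-W^T&I\end{pmatrix},\qquad\text{so that}\qquad M^{-1}=\begin{pmatrix}(I+WW^T)^{-1}&-\phi(W)^T\\ \phi(W)&(I+W^TW)^{-1}\end{pmatrix}$$

and $\det M=\mathrm{vol}(W)$. After appending $i$ and $j$, the corresponding matrix, with indices ordered $T,S,i,j$, is

$$\begin{pmatrix}I&W&0&v\\-W^T&I&-u&0\\0&u^T&1&A_{ij}\\-v^T&0&-A_{ij}&1\end{pmatrix}.$$

The Schur complement of $M$ in it is $\begin{pmatrix}1+\ell_u&e\\-e&1+\ell_v\end{pmatrix}$, and the gain is the determinant of this complement. □

**LEMMA 2.** *If $\|\hat W-W\|\le\tau$, then*

$$|\phi(\hat W)v|\le2\sqrt{\ell_v},\qquad|\phi(\hat W)^Tu|\le2\sqrt{\ell_u},\qquad|u^T(\phi(\hat W)-\phi(W))v|\le2\tau\sqrt{\ell_u\ell_v}.$$

**Proof:** Again take $\tau=1$, and form $\hat M$ from $\hat W$. Put $\bar u=(0,u)$ and $\bar v=(v,0)$. Since

$$MM^T=M^TM=\mathrm{diag}(I+WW^T,\ I+W^TW),$$

we have $|M^{-1}\bar v|^2=\ell_v$ and $|M^{-T}\bar u|^2=\ell_u$. The same identity for $\hat M$ gives $\|\hat M^{-1}\|\le1$. Also $\|M-\hat M\|\le1$, and

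$$\hat M^{-1}-M^{-1}=\hat M^{-1}(M-\hat M)M^{-1}=M^{-1}(M-\hat M)\hat M^{-1}.$$

It follows that $|\hat M^{-1}\bar v|\le2\sqrt{\ell_v}$, that $|\hat M^{-T}\bar u|\le2\sqrt{\ell_u}$, and that $|\bar u^T(\hat M^{-1}-M^{-1})\bar v|\le2\sqrt{\ell_u\ell_v}$. The lower left blocks of the two inverses are $\phi(\hat W)$ and $\phi(W)$, which gives the claims. □

## 4. RECOMMENDING FROM NOISY ROWS AND COLUMNS

By Section 3, an entry of small gain can be predicted well. So whenever a prediction fails, adding its row and column doubles the volume. In a matrix of low rank this can happen only about $k$ times.

Choosing rows and columns by volume goes back to Goreinov and Tyrtyshnikov [11], and pivoting on badly predicted entries to adaptive cross approximation [5]. Counting the doublings of a regularized determinant is familiar from linear bandits [1]. What we add is that the same determinant controls the noise, even when the rows and columns are measured very coarsely.

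Let $C_1$ be a large absolute constant, and set

$$\tau=\frac\delta{16},\quad k_1=k+\Big\lceil\log_2\frac4\eta\Big\rceil,\quad K=\Big\lceil40k_1\ln\frac{4k_1}\tau\Big\rceil,\quad N=\Big\lceil\frac{2K}\eta\Big\rceil,\quad L=C_1\ln\frac{mn}\eta.$$

Put $p_0=\lceil8L/\tau^2\rceil$ and $p_1=\lceil8(5K+L)/\tau^2\rceil$. Let $p$ and $q$ be any integers with

$$p,q\ge8L/\tau^2,\qquad pq\ge KL^2/\tau^4.\tag{2}$$

We maintain lists $T$ and $S$ of equal length, initially empty. We also keep an estimate $\hat W$ of $W=A_{T,S}$ and, for each product $j$, an estimate $\hat v_j$ of $A_{T,j}$. Every average below is taken over new ratings.

To *interview* user $i$, average $p$ ratings of each product in $S$, obtaining a vector $\hat u$. For $j\in S$, let $\hat A_{ij}$ be the corresponding coordinate of $\hat u$. For $j\notin S$, let $\hat A_{ij}=\hat u^T\phi(\hat W)\hat v_j$, which is 0 if the lists are empty.

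**Input:** The parameters above and access to ratings.

**Output:** An estimate $\hat A$ and one product for each user.

**The algorithm:**

1. Choose $R$ uniformly from $\{0,\dots,N-1\}$ and perform $R$ rounds as follows.
   - (a) Interview a uniformly random user $i$.
   - (b) For every $j$, let $\bar A_{ij}$ be an average of $p_0$ ratings. Call $j\notin S$ a *mistake* if $|\hat A_{ij}-\bar A_{ij}|>7\tau$.
   - (c) If there is a mistake and $|S|<K$, append $i$ to $T$ and the mistake of smallest index to $S$. Extend every $\hat v_j$ by an average of $q$ ratings of $(i,j)$. Fill each new position of $\hat W$ with an average of $p_1$ ratings.
2. Interview every user $i$, and recommend a product maximizing $\hat A_{ij}$.

If $N>m$, or $K^3>mn$, or it is cheaper to do so, we instead average $p_0$ ratings of every entry.

**THEOREM 1.** *Let $A$ be $(k,\zeta,\xi)$-structured with $\zeta\le\tau/(2\sqrt K)$ and $\xi\le k_1/(6N)$. Then the expected fraction of users with $\max_j|\hat A_{ij}-A_{ij}|\le\delta/2$ is at least $1-\eta$. In particular, the algorithm is $(1-\eta)$-competitive for utility. For suitable $p$ and $q$ its budget is $\tilde O(\Psi/\delta^2)$, and its running time is polynomial.*

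**Proof:** If we read every entry, accuracy follows from F1 and the cost is $mnp_0$. This is within the bound when $N>m$, since then $mn\le Nn$. It is also within the bound when $K^3>mn$, since then $mn\le K^{3/2}\sqrt{mn}$. So assume $N\le m$ and $K^3\le mn$. We need two lemmas.

**LEMMA 3.** *If $|T|=|S|=K$ and at most $k_1$ members of $T$ are exceptional, then $\mathrm{vol}(W)<2^K$.*

**Proof:** We have $\|W\|\le K$, and $W$ is within Frobenius distance $K\zeta$ of a matrix of rank at most $2k_1$. Hence

$$\ln\mathrm{vol}(W)\le2k_1\ln(1+K^2/\tau^2)+K^2\zeta^2/\tau^2.$$

The second term is at most $K/4$. Let $x=4k_1/\tau$, which exceeds 1000. Then $K/\tau\le11x\ln x\le x^2$, so the first term is at most $10k_1\ln x\le K/4$. Finally, $K/2<K\ln2$. □

**LEMMA 4.** *Suppose step 1 is run for $N$ rounds. With probability at least $1-\eta/2$, all of the following hold.*

1. *At most $k_1$ rounds draw an exceptional user.*
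2. *All averages taken in (a) and (b) are within $\tau$ of their means.*
3. *At all times, $\|\hat W-W\|\le\tau$.*
4. *In every round, each $j\notin S$ for which $(i,j)$ has gain at most 2 satisfies $|\hat A_{ij}-A_{ij}|\le6\tau$.*

**Proof:** Part 1 fails with probability at most $(eN\xi/k_1)^{k_1}\le2^{-k_1}\le\eta/4$. Part 2 follows from F1.

For part 3, pad the final $\hat W-W$ with zeros to a $K\times K$ matrix $Z$. Each position is filled at most once, and with new ratings. Conditioning successively gives $E\,e^{\lambda x^TZy}\le e^{\lambda^2/2p_1}$ for unit $x,y$. By F1, $\|Z\|\le\tau$ except with probability $e^{-L}$. The earlier error matrices are submatrices of $Z$.

For part 4, the difficulty is that $\hat v_j$ is reused and may have influenced $T$ and $S$. Draw all randomness in advance, with separate ratings for each round, each entry and each use. Fix $j$, and consider the modified run in which $j$ is never counted as a mistake. It agrees with the real run up to the moment when $j$ enters $S$, including the interview of that round. It therefore suffices to prove the claim about $j$ for the modified run, in which $\hat v_j$ influences no decision.

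Fix a round of that run. Condition on its user $i$ and on all earlier data except $\hat v_j$. Then $\alpha=\hat u-u$ and $\beta=\hat v_j-v$ are independent, and their coordinates are independent averages of $p$ and $q$ noises respectively.

Write $F=\phi(\hat W)$, and suppose that the gain is at most 2 and $\|\hat W-W\|\le\tau$. By Lemma 1, $\ell_u,\ell_v\le1$ and $|e|\le\tau$. By Lemma 2,

$$|u^TFv-A_{ij}|\le3\tau,\qquad|Fv|\le2,\qquad|F^Tu|\le2.$$

Now $\hat A_{ij}-u^TFv=\alpha^TFv+u^TF\beta+\alpha^TF\beta$. By F1 and (2), the following hold except with probability $(2K+6)e^{-L}$. The first two terms are each at most $\tau$ in absolute value. Moreover $|\beta|^2\le2KL/q$, and

$$|\alpha^TF\beta|\le\sqrt{\frac{2L}p}\cdot\frac{|\beta|}{2\tau}\le\frac{L\sqrt K}{\tau\sqrt{pq}}\le\tau.$$

The total error is then at most $6\tau$. A union bound over products and rounds shows that parts 2–4 fail with probability $O(m^2n)e^{-L}\le\eta/4$. □

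Assume the event of Lemma 4. A mistake has true error greater than $6\tau$, so its gain exceeds 2. Each extension of the lists therefore more than doubles the volume, and by Lemma 3 the lists never reach length $K$. Hence fewer than $K$ of the $N$ rounds contain a mistake. In every other round, all $n$ predictions are within $8\tau=\delta/2$ of the truth.

The interview of a uniformly random user in step 2 has the same law as the interview in round $R+1$. So it has an error above $\delta/2$ with probability at most $\eta/2+K/N\le\eta$.

The number of ratings is at most $(N+m)Kp+Nnp_0+Knq+K^2p_1$. Choose

$$p=\Big\lceil\frac L{\tau^2}\max\big\{8,\sqrt{Kn/m}\big\}\Big\rceil,\qquad q=\Big\lceil\frac L{\tau^2}\max\big\{8,\sqrt{Km/n}\big\}\Big\rceil.$$

These satisfy (2). Since $N\le m$ and $K^3\le K^{3/2}\sqrt{mn}$, the total is $O\big(L\tau^{-2}(Km+Nn+K^{3/2}\sqrt{mn})\big)$. □

All the ratings in steps 1 and 2 lie in at most $N$ rows and $K$ columns. Condition (2) lets us trade work between the two. For example, with $p=p_0$ a user outside the committee gives only $\tilde O(k/\delta^2)$ ratings, and the committee bears the whole additional cost.

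## 5. A MATCHING LOWER BOUND

In this section the noise is standard Gaussian. We draw $A$ at random, so we may fix the coins of the algorithm.

### 5.1 The hard instance

Put $\Lambda=\ln(mn)$ and $d=\lfloor(k-1)/2\rfloor$. Let $C_0\ge\max\{256,\,64C_2^2\}$ be a constant, put $a=(C_0\Lambda)^{-1/2}$, and assume that $d\ge C_0\Lambda$ and $n\ge1000$.

Draw independent standard Gaussian vectors $y_j,h_j\in\mathbb R^d$ for each product and $g_i\in\mathbb R^d$ for each user. Give each user an independent, uniformly random favorite product $b(i)$, and put $x_i=y_{b(i)}$. Define

$$B_{ij}=\frac{\langle x_i,y_j\rangle}d+\frac{a\langle g_i,h_j\rangle}{\sqrt d},\qquad A_{ij}=\frac12+3\delta B_{ij}.$$

The rank of $A$ is at most $2d+1\le k$. Except with probability $1/n$, the bounds of F2 hold for all the vectors drawn. In that case $B_{i,b(i)}\in[3/4,5/4]$, and every other entry of $B$ lies in $[-1/4,1/4]$. Then $A\in[0,1]^{m\times n}$, and $b(i)$ is the only good product for $i$.

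The second term of $B$ is a mask. Without it, an algorithm could identify users by rating a few fixed products very accurately. With it, such ratings reveal little about $x_i$.

Call $9\delta^2$ times the number of ratings requested in a set of entries the *weight* of that set. The total weight is at most $w=9\delta^2Q$. Fact F4 takes the following form.

> $(*)$ If $B$ is changed by at most $\Delta$ in each entry of a set whose weight never exceeds $w'$, the law of the transcript changes by at most $\Delta\sqrt{w'}/2$ in total variation.

### 5.2 What one user reveals

Let $t=\lfloor d/(C_0\Lambda)\rfloor$. Call a set $J$ of products *regular* if, for each subset of at most $t$ of them, the matrix with rows $y_j$ and the matrix with rows $h_j$ have all their singular values in $[\sqrt d/2,2\sqrt d]$. By F3, a fixed $J$ is regular except with probability $4n^te^{-d/32}\le1/n$.

The next lemma says that any adaptive questioning of a user can be simulated from one very noisy copy of that user's vector.

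**LEMMA 5.** *Fix the vectors of a regular set $J$ and a number $w_1$, and put*

$$s=\frac{16}{a^2d}+\frac{100w_1}{td}=O\Big(\frac{\Lambda(d+w_1)}{d^2}\Big).$$

*There is a randomized procedure that takes a vector $\tilde x$ and answers adaptive requests for ratings of products in $J$, of total weight at most $w_1$, with the following property. For every $x$, if $\tilde x\sim\mathcal N(\sqrt s\,x,I)$, then the answers have the same law as those of a user with vector $x$ and a fresh mask $g\sim\mathcal N(0,I)$.*

**Proof:** After subtracting $1/2$, the true answers to a sequence of requests are $Gx+Hg+\text{noise}$. Here a request for $j$ contributes the row $3\delta y_j/d$ to $G$ and the row $3\delta ah_j/\sqrt d$ to $H$.

Write $I+HH^T=\Gamma\Gamma^T$ with $\Gamma$ lower triangular and positive on the diagonal. Let $z_1,z_2,\dots$ be the rows of $\Gamma^{-1}G$. The vector $z_l$ depends only on the first $l$ requests. Multiply the sequence of answers by $\Gamma^{-1}$. Given $x$ and the earlier answers, its $l$-th coordinate has law $\mathcal N(\langle z_l,x\rangle,1)$. This remains true for adaptive requests, because the posterior of $g$ does not depend on the rule that selected them. It suffices to generate these coordinates.

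We first show that $\sum_lz_lz_l^T\preceq sI$. Let $D_j$ be the weight spent on product $j$. For a unit vector $v$,

$$\sum_l\langle z_l,v\rangle^2=v^TG^T(I+HH^T)^{-1}Gv=\min_\gamma\Big\{|\gamma|^2+\sum_jD_j\,r_j(\gamma)^2\Big\},$$

where $r_j(\gamma)=\langle y_j,v\rangle/d-a\langle h_j,\gamma\rangle/\sqrt d$.

By regularity, there is a $\gamma$ with $|\gamma|\le4/(a\sqrt d)$ that makes $r_j$ vanish on the $t$ products of largest weight (or on all of $J$, if it has fewer). For this $\gamma$, regularity bounds the sum of any $t$ values $r_j^2$ by

$$(2/\sqrt d+2a|\gamma|)^2\le100/d.$$

The remaining weights are each at most $w_1/t$ and sum to at most $w_1$. Hence $\sum_jD_jr_j^2\le100w_1/(td)$, which proves the claim.

The procedure maintains the matrix $P=sI-\sum z_lz_l^T$, summed over the requests already answered. It also maintains a vector $\rho$ whose law, given $x$ and the answers so far, is $\mathcal N(Px,P)$. Initially $\rho=\sqrt s\,\tilde x$.

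The next vector $z$ satisfies $zz^T\preceq P$. So $z$ lies in the range of $P$, and $z^TP^+z\le1$, where $P^+$ is the pseudoinverse. The procedure outputs

$$Y=z^TP^+\rho+\sqrt{1-z^TP^+z}\;X,$$

with $X$ a fresh standard Gaussian. Then $Y\sim\mathcal N(\langle z,x\rangle,1)$, and its covariance with $\rho$ is $z$. Therefore $\rho-zY$ is independent of $Y$ and has law $\mathcal N((P-zz^T)x,\,P-zz^T)$. It becomes the new $\rho$. □

The last step is a matrix form of an argument used for adaptive composition of Gaussian privacy mechanisms [19].

### 5.3 Favorites cannot be found

**THEOREM 2.** *There is an absolute constant $c>0$ with the following property. If $n\ge1000$, $d\ge C_0\Lambda$ and*

$$\delta^2Q\le c\,\min\Big\{mn,\ \frac{k^{3/2}\sqrt{mn}}\Lambda,\ \frac{k^2n}{\Lambda^2}\Big\},$$

*then no algorithm with budget $Q$ is $1/10$-competitive for utility on matrices of rank at most $k$.*

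**Proof:** Put $\epsilon=1/100$, $w_1=w/(\epsilon m)$ and $w_2=w/(\epsilon n)$. For small $c$ we have $w\le\epsilon^4mn$.

Fix a user $i$, and condition on the favorites of all other users. Halt the algorithm, without output, just before the weight of row $i$ would exceed $w_1$. Let $\mathcal R_j$ consist of column $j$ together with the rows of the users $i'\ne i$ whose favorite is $j$. Let $E_j$ be the event that at least one of the following occurs:

- product $j$ is recommended to $i$;
- the weight of the entry $(i,j)$ exceeds $\epsilon^2$;
- the weight of $\mathcal R_j$ exceeds $w_2$.

Each entry belongs to at most two of the sets $\mathcal R_j$. So in every run, the number of $j$ for which $E_j$ occurs is at most

$$1+w_1/\epsilon^2+2w/w_2\le1+3\epsilon n.\tag{3}$$

Let $P_j$ be the law of the run given $b(i)=j$. Let $P_0$ be its law when $x_i$ is instead a fresh Gaussian vector. We claim that

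$$P_j(E_j)\le P_0(E_j)+3\epsilon+4/n.\tag{4}$$

To decide whether $E_j$ occurs, we may stop just before a request that would exceed either of its two weight limits. We may therefore assume that both limits are respected.

First replace $B_{ij}$ by 0 in both experiments. In each, $|B_{ij}|\le2$ except with probability $1/n$. By $(*)$, each probability changes by at most $\epsilon+1/n$.

Next we couple the two modified experiments. At a cost of $1/n$, assume that the products other than $j$ form a regular set. Take $s$ from Lemma 5, and put $\theta=\sqrt{s/(1+s)}$. Draw independent standard Gaussian vectors $z$ and $y^\circ$, and set

$$\tilde x=\sqrt{1+s}\;z,\qquad y^*=\sqrt{1-\theta^2}\;y^\circ+\theta z.$$

In both experiments, answer row $i$ outside column $j$ by the procedure of Lemma 5 with input $\tilde x$. Answer the other rows using $y_j=y^*$ in the first experiment and $y_j=y^\circ$ in the second. All other vectors are shared.

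The vector $y^*$ is standard Gaussian, and given $y^*$ we have $\tilde x\sim\mathcal N(\sqrt s\,y^*,I)$. By Lemma 5, the first experiment is exactly the modified $P_j$. In the second, $\tilde x$ is independent of $y^\circ$ and has the law that it would have for a fresh Gaussian $x$. So the second is exactly the modified $P_0$.

Now condition on all the vectors and on the coins of the procedure. Row $i$ is answered by the same rule in both experiments. The other entries differ only within $\mathcal R_j$. Except with probability $1/n$, F2 gives

$$|\langle y^*-y^\circ,y_{j'}\rangle|\le2\theta C_2\sqrt{d\Lambda}\quad\text{for all }j'\ne j,\qquad\big||y^*|^2-|y^\circ|^2\big|\le4\theta C_2\sqrt{d\Lambda}.$$

These entries of $B$ therefore differ by at most $\Delta=4C_2\sqrt{s\Lambda/d}$. We have

$$\Delta^2w_2=O\Big(\frac{\Lambda^2(d+w_1)w_2}{d^3}\Big)=O\Big(\frac{\Lambda^2w}{d^2n}+\frac{\Lambda^2w^2}{d^3mn}\Big),$$

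which is at most $4\epsilon^2$ when $c$ is small. By $(*)$, the two experiments are then within $\epsilon$ in total variation. This proves (4).

Average (4) over $j$ and apply (3). The halted algorithm gives $b(i)$ to user $i$ with probability at most $6\epsilon+5/n$. In any run of the original algorithm, at most $\epsilon m$ rows have weight above $w_1$. So the expected fraction of users who receive their favorite is at most $7\epsilon+5/n\le0.075$. A $1/10$-competitive algorithm would achieve at least $(1-1/n)/10$, which is larger. □

### 5.4 The complete rate

The other two terms of (1) come from standard arguments.

**LEMMA 6.** *For all $m$, $n$ and $k$, an algorithm that is $(1-\eta)$-competitive on matrices of rank at most $k$ has $\delta^2Q=\Omega(\min\{mn,\ km+kn/\eta\})$.*

**Proof:** Let $k'=\min\{k,n\}$. Give each user utility $2\delta$ for an independent random product among the first $k'$, and 0 for the rest. At most $m/8$ users give more than $8Q/m$ ratings. Fix a user $i$, halt before $i$ exceeds this number, and compare with the matrix whose $i$-th row is zero. Averaged over the favorite of $i$, the divergence in F4 is at most $16\delta^2Q/(mk')$. Hence

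$$\frac78\le\frac18+\frac1{k'}+\sqrt{\frac{8\delta^2Q}{mk'}},$$

and so $\delta^2Q\ge mk'/128$.

For the other term, label the users independently. Each label in $\{1,\dots,k\}$ has probability $\pi=4\eta/k$, and label 0 has the remaining probability, which is at least $1/2$. Users with label $l\ge1$ have utility $2\delta$ for a uniformly random product $b_l$, chosen independently for each $l$. All other utilities are 0.

Choose $i$ and $l\ge1$ uniformly, and condition on $i$ having label $l$. The algorithm must give $b_l$ to $i$ with probability at least $3/4$. Compare with the run on the matrix in which the rows of label $l$ are zero. Given that run, $b_l$ is uniform, and each other user has label $l$ with probability at most $2\pi$, independently of $b_l$.

In that run, $i$ gives at most $2Q/m$ ratings in expectation. Indeed, its law is unchanged if we condition only on the label of $i$ being 0 or $l$, an event of probability at least $1/2$. The expected divergence is therefore at most $4\delta^2Q(1/m+\pi)/n$. The comparison run gives $b_l$ to $i$ with probability $1/n\le1/2$, so by F4 this quantity is at least $1/8$. Thus $\delta^2Q=\Omega(\min\{mn,kn/\eta\})$. □

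We can now state the main theorem.

**THEOREM 3.** *Let $Q^*$ be the least budget of an algorithm that is $(1-\eta)$-competitive for utility on all matrices in $[0,1]^{m\times n}$ of rank at most $k$. With $\Psi$ as in (1),*

$$\Omega\Big(\frac{\Psi}{\delta^2\ln(mn)}\Big)\ \le\ Q^*\ \le\ \tilde O\Big(\frac\Psi{\delta^2}\Big).$$

**Proof:** The upper bound is Theorem 1. By Lemma 6, it remains to show that $\delta^2Q^*=\Omega(\min\{mn,\,k^{3/2}\sqrt{mn}/\Lambda\})$. Theorem 2 gives this except in three cases, and Lemma 6 covers each of them.

- If $n<1000$, then $mn=O(km)$.
- If $d<C_0\Lambda$, then $k^{3/2}\sqrt{mn}/\Lambda=O(k(m+n))$.
- If $k^2n/\Lambda^2<k^{3/2}\sqrt{mn}/\Lambda$, then $k^{3/2}\sqrt{mn}/\Lambda<km$. □

The tolerance $\zeta\approx\delta/\sqrt k$ in Theorem 1 is also optimal up to logarithmic factors. The first family in Lemma 6, taken with $k'=n$, requires $\Omega(mn/\delta^2)$ ratings. For $k\ge\ln n$, F2 shows that its members are entrywise within $O(\delta\sqrt{\ln n/k})$ of rank $k$. The same obstruction is known for misspecified linear bandits [9, 15].

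The authors of [8] regarded the heavy load on a few users as a drawback of their scheme. In general, an uneven load is necessary for an optimal budget.

**COROLLARY 1.** *Let $k\ge64$, $m=n\ge k^2$ and $\eta=k^{-1/2}$. An average of $\tilde O(k^{3/2}/\delta^2)$ ratings per user suffices. However, a $(1-\eta)$-competitive algorithm that never takes more than $\ell$ ratings from any user has $\ell=\Omega(k^{7/4}/(\delta^2\ln n))$.*

**Proof:** The first claim is Theorem 1. For the second, pad an instance having $m'=\lceil8\eta n\rceil$ users with zero rows, whose ratings we simulate. This gives a $7/8$-competitive algorithm for $m'$ users with budget $m'\ell$. Now apply Theorem 3. □

## 6. ONE RATING PER ENTRY

In [4, 8], each entry is perturbed only once. We now forbid repeated ratings and compare the two styles of sampling. Write $Y$ for the matrix of ratings.

Some further assumption is needed, since a product unrelated to all others cannot be evaluated from one noisy rating. We use the standard one [6]. A matrix of rank $k$ with singular value decomposition $U\Sigma V^T$ is *$\mu$-incoherent* if the rows of $U$ and $V$ have squared lengths at most $\mu k/m$ and $\mu k/n$ respectively. Nothing is assumed about $\Sigma$.

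### 6.1 Random rows and columns

**THEOREM 4.** *Let $L=C_1\ln(mn)$ and $r=\lceil C\mu k^{3/2}L/\delta^2\rceil$, where $C$ is a large absolute constant. Let $A\in[0,1]^{m\times n}$ be $\mu$-incoherent of rank $k$, with $\min\{m,n\}\ge Cr^4L/k^2$. From one rating of each entry in $O(r)$ random rows and columns, we can estimate all entries of $A$ to within $\delta/2$, in polynomial time and with probability at least $1-1/(mn)$.*

**Proof:** Independently place each user in $T_1$ with probability $r/m$, in $T_2$ with probability $r/m$, and otherwise in neither. Choose sets of products $S_1,S_2$ in the same way, with probability $r/n$. Observe these rows and columns.

To estimate the entry $(i,j)$, first delete $i$ and $j$ from these sets. Let $R$ be the set of users outside $T_1\cup T_2\cup\{i\}$. Each probabilistic estimate below fails with probability $O(r^2e^{-L})$, which permits a union bound over entries.

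The four sets have size at most $2r$. By the matrix Chernoff bound [21], for $l=1,2$ the eigenvalues of $U_{T_l}^TU_{T_l}$ lie in $[r/2m,\,2r/m]$, and those of $V_{S_l}^TV_{S_l}$ lie in $[r/2n,\,2r/n]$. It follows that $U_R^TU_R\succeq I/2$.

We first remove most of the noise from $W=A_{T_1,S_1}$. The matrix $\hat G=Y_{R,S_1}^TY_{R,S_2}$ has mean $G=A_{R,S_1}^TA_{R,S_2}$, which has rank at most $k$. Bernstein's inequality, applied to each entry, gives $\nu:=\|\hat G-G\|=O(r\sqrt{mL})$. Let $\Pi$ be the projection onto the top $k$ left singular vectors of $\hat G$. Then $\|(I-\Pi)G\|\le2\nu$.

The eigenvalue bounds give $A_{R,S_1}=A_{R,S_2}X$ with $\|X\|\le2$, and $W=X'A_{R,S_1}$ with $\|X'\|^2\le4r/m$. Hence

$$\|W(I-\Pi)\|^2\le\frac{4r}m\,\|(I-\Pi)GX(I-\Pi)\|\le\frac{16r\nu}m\le k.$$

Exchanging users and products gives a projection $\Pi'$ of rank $k$ with $\|(I-\Pi')W\|^2\le k$. Put $\hat W=\Pi'Y_{T_1,S_1}\Pi$. Both projections are independent of the noise in $Y_{T_1,S_1}$, so F1 gives

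$$\|\hat W-W\|\le2\sqrt k+\sqrt{8(5k+L)}.$$

Now apply Section 3 with $\tau=4L\sqrt k/\delta$, which exceeds this error. Our estimate is $Y_{i,S_1}FY_{T_1,j}$, where $F=\phi(\hat W)$.

By incoherence and the eigenvalue bounds, row $i$ is a combination of the rows in $T_1$, and column $j$ is a combination of the columns in $S_1$. The coefficient vectors $x$ and $y$ can be chosen with $|x|^2,|y|^2\le2\mu k/r$. Thus $u=W^Tx$, $v=Wy$ and $A_{ij}=x^TWy$.

It follows that $\ell_u\le|x|^2$ and $\ell_v\le|y|^2$. Since $\|W-W\phi(W)W\|\le\tau/2$, we also have $|e|\le\tau|x||y|/2$. Lemma 2 now gives

$$|u^TFv-A_{ij}|\le5\tau\mu k/r\le\delta/8.$$

Let $\alpha$ and $\beta$ be the noises in $Y_{i,S_1}$ and $Y_{T_1,j}$. They are independent of $F$ and of each other. By Lemma 2 and F1,

$$|\alpha^TFv|+|u^TF\beta|=O\big(\sqrt{L\mu k/r}\big)\le\delta/8.$$

Finally, $F$ has rank at most $k$, so $|F\beta|\le\sqrt{2Lk}/(2\tau)$ and $|\alpha^TF\beta|\le L\sqrt k/\tau=\delta/4$. The three errors add up to at most $\delta/2$. □

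The exponent $3/2$ remains optimal on this class. Let $m=n\ge k^2$ be polynomial in $k$, and let $k\to\infty$. Up to a diagonal scaling, the matrix of Section 5.1 is the product of two factors with rows $(1,x_i,g_i)$ and $(1,y_j,h_j)$. With probability $1-o(1)$ these rows have squared length at most $2(2d+1)$, and there are at least $n/2$ distinct favorites.

Each factor then contains $n/2$ independent isotropic subgaussian rows, so its least singular value is at least $\sqrt n/2$ with probability $1-o(1)$ [22]. The matrix is therefore 8-incoherent with probability $1-o(1)$, and the proof of Theorem 2 applies.

### 6.2 Uniformly random entries

**THEOREM 5.** *Fix $0<\gamma<1$ and put $l=\lceil2/\gamma\rceil$. Let $m=n=k^{4l+2}$ and $k\to\infty$. Suppose each entry receives a like/dislike rating independently with probability $k^{2-\gamma}/n$. Then every algorithm is only $o(1)$-competitive for utility on 8-incoherent matrices of rank $k$.*

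**Proof:** Let $d=k-1$. Draw independent uniform vectors $y_j\in\{\pm1\}^d$ and independent uniform favorites $b(i)$. Put $x_i=y_{b(i)}$ and

$$A_{ij}=\tfrac12\big(1+\langle x_i,y_j\rangle/d\big).$$

With probability $1-o(1)$, each user's favorite is the only good product. By the argument just given, $A$ is also 8-incoherent of rank $k$ with probability $1-o(1)$.

Fix a user $i$, and condition on the favorites of the others. With probability $1-o(1)$, no product is the favorite of more than $\ln n$ of them. Form a multigraph whose vertices are the products and a root. A rated entry $(i,j)$ joins the root to $j$. A rated entry $(i',j)$ with $i'\ne i$ joins $b(i')$ to $j$. The root carries the vector $x_i$, and vertex $j$ carries $y_j$. The graph is independent of the vectors and of $b(i)$.

Put $D=4k^{2-\gamma}\ln n$. The expected number of edges between two given vertices, or of loops at a given vertex, is at most $D/(2n)$. By a Chernoff bound, all degrees are at most $D$ with probability $1-o(1)$.

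If the ball of radius $l$ around the root does not induce a tree, it contains a path from the root ending in a cycle, with at most $2l+1$ edges in all. The expected number of such subgraphs is $O(l^2D^{2l+1}/n)=o(1)$. So we may condition on a graph of maximum degree at most $D$ in which this ball is a tree.

We use the method of information decay on trees [10, 17]. For a vertex $v$ of the tree, write $y_v$ for its vector. Let $Z_v$ consist of the ratings in its subtree and the vectors of that subtree at depth $l$. Let $I_v$ be the mutual information $I(y_v;Z_v)$. At depth $l$ we have $I_v\le d$.

For a child $v'$ of $v$, put $\bar y=E(y_{v'}\mid Z_{v'})$. The coordinates of $y_{v'}$ are independent, so Pinsker's inequality, applied to each of them, gives $E|\bar y|^2\le2I_{v'}$. The data $Z_{v'}$ are independent of $y_v$. Given both, the rating on the edge $vv'$ has mean $\frac12(1+\langle y_v,\bar y\rangle/d)$, and its divergence from a fair coin is at most $\langle y_v,\bar y\rangle^2/d^2$.

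This rating and $Z_{v'}$ therefore carry information at most $E|\bar y|^2/d^2$ about $y_v$. The data from different children are independent given $y_v$, so

$$I_v\le\frac2{d^2}\sum_{v'}I_{v'},\qquad\text{and hence}\qquad I_{\rm root}\le d\,(2D/d^2)^l=o(1).$$

Let $j$ lie outside the ball, and compare $x_i=y_j$ with a fresh $x_i$. The two laws of $(y_j,Z_{\rm root})$ have divergence $I_{\rm root}$. All other ratings are generated from this pair by the same rule in both cases. So the two laws of the data are within $o(1)$ in total variation, uniformly in $j$.

The ball contains $o(n)$ products. Averaging over $j$, the algorithm recommends $b(i)$ to $i$ with probability $o(1)$. □

## 7. CONCLUSIONS AND OPEN PROBLEMS

For large square matrices and fixed accuracy, mean-square reconstruction takes about $k$ ratings per user. Recommendation takes about $k^{3/2}$, and sampling rows and columns attains this. Recommendation from uniformly random entries takes at least $k^{2-o(1)}$.

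Our bounds leave logarithmic gaps. We have not proved an upper bound matching Theorem 5 for all incoherent matrices, and the size requirement in Theorem 4 is probably far from necessary.

The question in [8] of how to pay the committee also remains. Condition (2) gives it a quantitative form. Once both $p$ and $q$ exceed their minimum values, halving the effort asked of each ordinary user is offset by doubling the effort of the users in $T$. It would be interesting to design payments under which users choose the efficient point on this curve.
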